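# GMM without Sparsity: Model Selection in Large Bounded Systems and the Cost of One Overidentifying Restriction

Claude

*Autonomous unpublished manuscript*

**Abstract**

We ask how many observations are needed to select a moment condition model with \(p\) parameters, when the nonzero coefficients are bounded away from zero but need not be few. The system is bounded, smooth and well conditioned in the maximum norm, and the number \(q\) of moments is polynomial in \(p\). Under exact identification, order \(\log p\) observations are necessary and sufficient. If the fixed bounds on conditioning and curvature are large enough, one overidentifying restriction raises the worst-case requirement to \(\exp(\Theta(\sqrt{\log p}))\) in linear models, and to order \(p\) in nonlinear models.

For sample size \(n\) and \(\log q\le n^{1/12}\), we also obtain the oracle property sought by Caner and Zhang (2009). It holds in exactly identified models, in linear models with \(\log p\le c(\log n)^2\), and in nonlinear models with \(p=o(n)\). Its efficiency part requires a growth bound on the \(\ell_1\) norms of the optimal moment weights.

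## 1 Model

The observations \(X_1,\dots,X_n\) are i.i.d., and \(g(x,\cdot):\mathbb R^p\to\mathbb R^q\) is known and continuously differentiable, with \(q\ge p\). Write \(g_i(\beta)=g(X_i,\beta)\), and let \(G_i(\beta)\) be its Jacobian. Their expectations are \(m(\beta)\) and \(G(\beta)\), and bars denote sample averages. The true value \(\beta_0\) lies in \(B_p=[-1,1]^p\) and solves

\[
m(\beta_0)=0.
\]

Put \(G_0=G(\beta_0)\), \(\Omega=Eg_i(\beta_0)g_i(\beta_0)'\), \(\mathcal A=\{j:\beta_{0j}\ne0\}\) and \(\eta=\min_{j\in\mathcal A}|\beta_{0j}|\). The model is *linear* if \(g(x,\cdot)\) is affine.

For vectors \(\|\cdot\|\) is the maximum norm, and for matrices it is the largest absolute row sum. The unit vectors are \(e_j\). We use throughout

\[
\ell=\lceil4\log(nq)\rceil,\qquad \epsilon=4\sqrt{\ell/n}.
\]

Three estimators appear first. In a linear model with \(q=p\), \(\hat\beta_{mm}\) solves \(\bar g(\beta)=0\). In any model,

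\[
\hat\beta_{sup}\in\arg\min_{\beta\in B_p}\|\bar g(\beta)\|.
\]

For nonlinear models with \(q=p\), take \(t^*=\lceil\epsilon^{-1/4}\rceil\) disjoint batches of size \(\lfloor n\epsilon^{1/2}\rfloor\). Start at \(b_0=0\), and use the averages over batch \(t\) to compute

\[
b_t=b_{t-1}-\theta\,\bar G(b_{t-1})^{-1}\bar g(b_{t-1}),\qquad\theta=\epsilon^{1/8}.
\]

One further step, with \(\theta=1\) and all remaining observations, defines \(\hat\beta_{nt}\). An undefined estimator is set to zero.

**Assumptions**

There are constants \(\kappa\ge1\) and \(M\ge0\) such that:

1. Almost surely, \(\|g_i(\beta_0)\|\le\kappa\) and \(\sup_\beta\|G_i(\beta)\|\le\kappa\).
2. \(\|m(\beta)-m(b)\|\ge\|\beta-b\|\) for all \(\beta,b\).
3. \(\|G(\beta)-G(b)\|\le M\|\beta-b\|\) for all \(\beta,b\).

Everything except \(\kappa\) and \(M\) may change with \(n\), so the limit statements below are uniform over models. Constants written as \(C\) depend only on \(\kappa\) and \(M\).

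Caner and Zhang (2009) consider \(p=n^\alpha\) with \(\alpha<1\). They suggest the cube as a parameter space, and bounded Lipschitz moments as primitive conditions for a uniform law of large numbers. Assumption 1 states these conditions in the norm of the cube. Assumption 2 is strong identification in the same norm. Its constant is normalized by scaling \(g\), so \(\kappa\) acts as a condition number. Correlation between moments is unrestricted.

The assumptions describe large systems. An example is \(y_i=\Gamma_i\beta_0+u_i\) with bounded errors, \(Eu_i=0\) and endogenous \(\Gamma_i\), where each unit meets a few changing partners in each period. After scaling, Assumption 2 holds when \(E\Gamma_i\) has a left inverse with bounded row sums. A single regression on \(p\) dense regressors is not covered, since its Jacobian has row sums of order \(p\).

The uniform law itself can fail here. Let the \(j\)th moment be \(\beta_j+s\beta_J\), with a random sign \(s\) and an independent uniform index \(J\). Then \(\sup_{B_p}\|\bar g-m\|=1\) whenever the \(n\) sampled indices differ.

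The closest earlier result is Mou et al. (2022). Under boundedness and Lipschitz conditions like Assumption 1, they obtain logarithmic dependence on \(p\) for square systems in which \(\beta\mapsto\beta-m(\beta)\) is a contraction, or is affine with a contractive power. We need no contraction, and we allow overidentification. Belloni et al. (2018) treat GMM with \(p>n\) under structure such as exact or approximate sparsity. Without sparsity, Lin et al. (2024) reach about \(p=n^{2/3}\) for Z-estimators, and Chang and Kuchibhotla (2026) reach \(p\log^2n=o(n)\) for regression coefficients. These last two papers use Euclidean conditions, which are not nested with ours.

Let \(n^*(p,q)\) be the least \(n\) with the following property: for every \(g\), some rule returns \(\mathcal A\) with probability at least \(2/3\) under every distribution satisfying Assumptions 1–3 and \(\eta\ge1/4\). Define \(n^*_{lin}(p,q)\) in the same way for linear models.

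**Theorem 1.** *Let \(p\to\infty\) with \(\log q=O(\log p)\). In (i)–(iii), fix \(\kappa\ge15\) and \(M\ge256\).*

*(i). If \(q=p\), then \(n^*\asymp n^*_{lin}\asymp\log p\).*

*(ii). If \(q\ge p+1\), then*

\[
\sqrt{\tfrac12\log(\kappa/3-1)}-o(1)\ \le\ \frac{\log n^*_{lin}}{\sqrt{\log p}}\ \le\ \sqrt{2\log(\kappa+1)}+o(1).
\]

*(iii). If \(q\ge p+1\), then \(n^*\asymp p\).*

*(iv). If \(q\ge p+\log p\), then \(n^*_{lin}\asymp\log p\) for each fixed \(\kappa\in[1,3)\), while \(\log n^*_{lin}\asymp\sqrt{\log p}\) for each fixed \(\kappa>3\).*

**Remarks.** The sample size in (ii) exceeds every power of \(\log p\) and is below every positive power of \(p\). For large \(\kappa\) its two constants differ by a factor of about two. We do not determine the exact constant, or the case \(\kappa=3\) in (iv).

Adding a valid moment to a given model never hurts. The difficulty arises when the extra moment is needed for good conditioning. In the linear case, \(p\) well conditioned combinations of the moments still exist, but they depend on the unknown distribution.

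**Proof of Theorem 1(i)–(iii).** We use Theorems 2 and 3 below, which are proved independently. An estimator with error below \(1/8\) selects the model when thresholded at \(1/8\).

By Theorem 2(ii), this happens along every sequence with \(q=p\) and \(n/\log p\to\infty\). Hence \(n^*=O(\log p)\) in (i). In the same way, Theorem 2(iv) gives \(n^*=O(p)\) in (iii). The matching lower bounds are Theorem 3(iii) and 3(ii).

For (ii), fix \(a\in(0,1)\). If \(\log n\sim(1+a)\sqrt{2\log(\kappa+1)\log p}\), then \(\ell=n^{o(1)}\). The logarithm of the bound in Theorem 2(iii) is then

\[
(1+o(1))\frac{\log(\kappa+1)\log p}{\log n}-\Big(\frac12-o(1)\Big)\log n\to-\infty .
\]

If instead \(\log n\sim(1-a)\sqrt{\frac12\log L\log p}\), with \(L\) as in Theorem 3(i), then eventually \(\tau=1/4\) there. The worst-case success probability is at most \(5/8<2/3\). Q.E.D.

**Proof of Theorem 1(iv).** The preceding argument also covers \(\kappa>3\). Let \(\kappa<3\) and \(\log q=o(n)\). Given \(b\in B_p\), take a fresh batch containing a fixed fraction of the sample, and let \(\epsilon'\) be \(\epsilon\) at that batch size. Define

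\[
\mathcal W_j=\{a:\|a\|_1\le1,\ |a'\bar Ge_j-1|\le2\kappa\epsilon'\}.
\]

By Lemma 1 below, with probability tending to one all entries of \(\bar G-G_0\) are at most \(2\kappa\epsilon'\) in absolute value, and \(\|\bar g(b)-m(b)\|\le C\epsilon'\). For \(a\in\mathcal W_j\), the vector \(G_0'a\) has \(\ell_1\) norm at most \(\kappa\) and \(j\)th entry \(1+O(\epsilon')\). So \(\|G_0'a-e_j\|_1\le\kappa-1+C\epsilon'\), and

\[
|b_j-a'\bar g(b)-\beta_{0j}|\le(\kappa-1)\|b-\beta_0\|+C\epsilon'.
\]

The set \(\mathcal W_j\) contains row \(j\) of the left inverse \(Q\) in Lemma 2, and for that row the left side is at most \(C\epsilon'\). Replace each \(b_j\) by the midpoint of the interval \(\{b_j-a'\bar g(b):a\in\mathcal W_j\}\), truncated to \([-1,1]\). The new error is at most \(\frac{\kappa-1}2\|b-\beta_0\|+C\epsilon'\). A fixed number of batches therefore brings the error below \(1/8\). The lower bound is Theorem 3(iii). Q.E.D.

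## 2 Consistency

Put \(K=\kappa+1\) and

\[
\Lambda=4\exp\left\{\frac{\log K\,\log(4p)}{2\log(1/(K\epsilon))}\right\}.
\]

**Theorem 2.** *Under Assumptions 1–3 and \(\log q=o(n)\), the following hold with probability tending to one.*

*(i). In a linear model with \(q=p\), \(\|\hat\beta_{mm}-\beta_0\|\le C\epsilon\). Moreover, for nonrandom \(\omega\) with \(\|\omega\|_1\le1\),*

\[
\sqrt n\,\omega'(\hat\beta_{mm}-\beta_0)=-\sqrt n\,\omega'G_0^{-1}\bar g(\beta_0)+o_p(1).\tag{1}
\]

*(ii). In any model with \(q=p\), \(\|\hat\beta_{nt}-\beta_0\|\le C\epsilon\). If also \(\log p=o(n^{1/3})\), then \(\hat\beta_{nt}\) satisfies (1).*

*(iii). In any linear model, \(\|\hat\beta_{sup}-\beta_0\|\le2\kappa\Lambda\epsilon\).*

*(iv). In any model with \(p=o(n)\), \(\|\hat\beta_{sup}-\beta_0\|\le4\kappa\epsilon\).*

**Remarks.** By (i), the ordinary method of moments keeps its classical expansion with \(e^{o(n)}\) nonzero parameters, although \(\|\bar G-G_0\|\) need not tend to zero. The reason is that high powers of the relative Jacobian error are small. Bounding powers in place of a norm is familiar from random matrix theory (Geman, 1986). Li et al. (2024) use high order expansions for Bellman equations.

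Two lemmas are needed.

**Lemma 1.** *Let \(h(x_1,\dots,x_d)\) be vector valued with \(\|h\|_2\le1\). Suppose it has mean zero in each argument when the others are fixed. Let \(Y=n^{-d}\sum_{i_1,\dots,i_d}h(X_{i_1},\dots,X_{i_d})\). Then \(E\|Y\|_2^2\le(ed/n)^d\), and \(P(\|Y\|_2>\epsilon^d)\le e^{-\ell}\) for \(d\le\ell\).*

**Proof of Lemma 1.** For a positive integer \(r\), put \(s=rd\) and expand \((Y'Y)^r\) over tuples of \(2s\) indices. A term has mean zero if some index occurs exactly once. Every other tuple has at most \(s\) distinct entries. There are at most \(\binom ns s^{2s}\le(ens)^s\) such tuples if \(s\le n\), and the bound \((ens)^s\) is trivial if \(s>n\). Hence

\[
E\|Y\|_2^{2r}\le(es/n)^s .
\]

Take \(r=1\) for the first claim. For the second take \(r=\lceil\ell/d\rceil\), so that \(\ell\le s\le2\ell\). Markov's inequality gives \((es/(16\ell))^s\le e^{-\ell}\). Q.E.D.

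**Lemma 2.** *Let Assumptions 1–2 hold, let \(K\epsilon\le1/e\), fix \(b\), and write \(\bar G=\bar G(b)\). There is a nonrandom \(Q\) with \(QG(b)=I\) and \(\|Q\|\le1\). Let \(v_i=v(X_i)\in\mathbb R^p\) be centered, with \(\|v_i\|\le1\). With probability at least \(1-2p\ell e^{-\ell}\), \(Q\bar G\) is invertible and*

\[
\|(Q\bar G)^{-1}\|\le\Lambda,\qquad \|(Q\bar G)^{-1}\bar v\|\le C\epsilon .
\]

*Also \(\omega'\{(Q\bar G)^{-1}\bar v-\bar v\}=O_p(1/n)\) for nonrandom \(\|\omega\|_1\le1\).*

**Proof of Lemma 2.** Assumption 2 gives \(\|G(b)\delta\|\ge\|\delta\|\) for all \(\delta\). By the Hahn–Banach theorem, each functional \(G(b)\delta\mapsto\delta_j\) extends to \(\mathbb R^q\) with norm at most one. These extensions are the rows of \(Q\).

The matrices \(D_i=I-QG_i(b)\) are centered and satisfy \(\|D_i\|\le K\). Their average is \(D=I-Q\bar G\). Each row of \(D_{i_1}\cdots D_{i_k}\) has Euclidean norm at most \(K^k\). Apply Lemma 1 to each row of \(D^k\) and each entry of \(D^{k-1}\bar v\). With the stated probability, for all \(1\le k\le\ell\),

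\[
\|D^k\|\le\min\{K^k,\sqrt p\,(K\epsilon)^k\},\qquad\|D^{k-1}\bar v\|\le K^{k-1}\epsilon^k.\tag{2}
\]

Whenever \(\|D^r\|<1\),

\[
(I-D)^{-1}=(I-D^r)^{-1}\sum_{k=0}^{r-1}D^k.\tag{3}
\]

Let \(r\) be the least integer with \(\sqrt p(K\epsilon)^r\le1/2\). Then \(r\le\ell\), and (3) has norm at most \(4K^{r-1}\le\Lambda\).

Next take \(r=\ell\), for which \(\|D^\ell\|\le n^{-4}\). By (2) and (3),

\[
(I-D)^{-1}\bar v=\sum_{k=0}^{\ell-1}D^k\bar v+O(n^{-4})=O(\epsilon).
\]

For \(1\le k<\ell\), Lemma 1 bounds the \(L^2\) norm of \(\omega'D^k\bar v\) by

\[
K^k\{e(k+1)/n\}^{(k+1)/2}\le \frac{eK(k+1)}n(K\epsilon)^{k-1}.
\]

These bounds sum to \(O(1/n)\). Q.E.D.

We apply the lemmas conditionally to fresh batches, keeping \(\ell\) fixed and replacing \(n\) by the batch size. Since \(e^{-\ell}\le(nq)^{-4}\), all resulting union bounds tend to zero.

**Proof of Theorem 2(i) and (iii).** If \(q=p\), then \(Q=G_0^{-1}\) and \(\hat\beta_{mm}-\beta_0=-(Q\bar G)^{-1}Q\bar g(\beta_0)\). So (i) follows from Lemma 2.

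In any model, Lemma 1 gives \(\|\bar g(\beta_0)\|\le\kappa\epsilon\), and hence

\[
\|\bar g(\hat\beta_{sup})-\bar g(\beta_0)\|\le2\kappa\epsilon.\tag{4}
\]

In a linear model this difference is \(\bar G(\hat\beta_{sup}-\beta_0)\). Multiplying it by \((Q\bar G)^{-1}Q\) proves (iii). Q.E.D.

**Proof of Theorem 2(ii).** Consider a step from a point \(b\) with \(\rho=\|m(b)\|\le\kappa\), so that \(\|b-\beta_0\|\le\rho\). Put

\[
Q=G(b)^{-1},\qquad u=Qm(b),\qquad v_i=Q\{g_i(b)-G_i(b)u\}.
\]

The \(v_i\) are centered and bounded by \(3\kappa^2\), and

\[
\bar G(b)^{-1}\bar g(b)=u+w,\qquad w=(Q\bar G(b))^{-1}\bar v .
\]

On each of the first \(t^*\) batches, Lemma 2 gives \(\|w\|\le C\epsilon^{3/4}\). By Assumption 3, for large \(n\),

\[
\begin{aligned}
\|m(b-\theta u-\theta w)\|&\le(1-\theta)\rho+\theta\kappa\|w\|+M\theta^2(\rho^2+\|w\|^2)\\
&\le(1-\theta/2)\rho+C\theta\epsilon^{3/4}.
\end{aligned}
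\]

Since \(\|m(0)\|\le\kappa\), the condition \(\rho\le\kappa\) persists. Thus \(\|m(b_{t^*})\|\le\kappa e^{-t^*\theta/2}+C\epsilon^{3/4}=O(\epsilon^{3/4})\).

The last step starts at \(b=b_{t^*}\) and uses \(n(1-o(1))\) observations. Here \(\|b-u-\beta_0\|\le M\rho^2\), so

\[
\hat\beta_{nt}-\beta_0=-w+O(\epsilon^{3/2}),\qquad\|w\|\le C\epsilon.
\]

If \(\log p=o(n^{1/3})\), the remainder is \(o(n^{-1/2})\). The vectors \(v_i-G_0^{-1}g_i(\beta_0)\) are conditionally centered and bounded by \(C\rho=o(1)\). Lemma 2 and Chebyshev's inequality now give (1). Q.E.D.

**Proof of Theorem 2(iv).** The map \(Z(\beta)=\bar g(\beta)-\bar g(\beta_0)-m(\beta)\) is \(2\kappa\)-Lipschitz. For each \(r\in\{2,1,1/2,\dots\}\) with \(r\ge1/n\), cover \(\{\|\beta-\beta_0\|\le r\}\) by a net of mesh \(r/(32\kappa)\) with at most \((33\kappa)^p\) points. By Hoeffding's inequality, \(\|Z\|\le r/8\) on all these nets except with probability

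\[
O(\log n)\,q(33\kappa)^pe^{-n/(128\kappa^2)}\to0.
\]

Then \(\|Z\|\le r/4\) on each cube. So \(\|Z(\beta)\|\le\|\beta-\beta_0\|/2\) for all \(\beta\in B_p\) with \(\|\beta-\beta_0\|\ge1/n\). Assumption 2 and (4) finish the proof. Q.E.D.

## 3 Lower Bounds

**Theorem 3.** *In each case below there is a finite family of distributions, with a common \(g\), that satisfies Assumptions 1–3 and has the stated property.*

*(i). Suppose either that \(\kappa\ge9\), \(q\ge p+1\) and \(L=\kappa/3-1\), or that \(\kappa>3\), \(q\ge p+\log p\) and \(L=(\kappa-1)/2\). Suppose*

\[
k=\left\lfloor\frac{\log(p/2)}{\log(16n^2)}\right\rfloor\ge1,\qquad\text{and put}\quad\tau=\min\left\{\frac14,\frac{L^{k-1}}{8n}\right\}.
\]

*The model is linear, \(\beta_{01}\in\{0,2\tau\}\), and all other coefficients lie in \([1/4,3/4]\). Every test between the two values of \(\beta_{01}\) errs with probability at least \(3/8\) under some member.*

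*(ii). Suppose \(\kappa\ge15\), \(M\ge256\) and \(q\ge p+1\). Here \(\beta_0\in\{0,1\}^p\), and every rule returns \(\mathcal A\) with probability at most \(2^ne^{-p/8}\) under some member.*

*(iii). Suppose \(\kappa\ge1\) and \(q\ge p\). The model is linear, \(\beta_0\in\{0,1\}^p\), and every rule returns \(\mathcal A\) with probability at most \(2^n/p\) under some member.*

**Remarks.** In (i), an undetectable perturbation of order \(1/n\) is multiplied by \(L\) from each level of parameters to the next. One extra equation makes the population system well conditioned, but its sample version misses the coefficient of interest.

Geometric error amplification also drives the lower bound of Wang, Foster and Kakade (2021) for offline reinforcement learning. Part (ii) adapts the device of placing random perturbations on a code, used by Feldman (2016) for empirical risk minimization.

**Proof of Theorem 3(i).** Let \(N=16n^2\), and let \(U_l=\mathbb Z_N^l\) be the nodes at level \(l=1,\dots,k\). There are at most \(2N^k\le p\) nodes. Assign a parameter to each, with \(\beta_1\) assigned to \(v^*=(1)\in U_1\). Each unused parameter gets the equation \(\beta_j-1/2=0\). Here and below, unused moments are identically zero.

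Write \(x_{v^*}=\beta_{v^*}-\tau\), and \(x_v=\beta_v-1/2\) at the other nodes. Put \(\tau_l=\tau L^{1-l}\) and \(\pi=1/(8n)\), so that \(\tau_k\le\pi\). The family is indexed by signs \(z_v\in\{-1,1\}\). The true value is \(x_v=z_v\tau_l\) for \(v\in U_l\).

To generate an observation, independently draw \(t\) uniformly from \(\mathbb Z_N^k\), \(c\) uniformly from \(\mathbb Z_N\), and \(R\sim\mathrm{Bernoulli}(\pi)\). Let \(t_{[l]}\) denote the first \(l\) entries of \(t\). The observation is the array of coefficients of the following moment functions:

\[
x_v-Lz_vz_wx_w,\qquad v\in U_l,\quad l<k,\quad w=(v+t_{[l]},c),\tag{5}
\]

\[
x_v-R\tau_kz_v/\pi,\qquad v\in U_k,\tag{6}
\]

\[
(1+L)(z_ux_u-\tau_l),\qquad u=(t_{[l-1]},c).\tag{7}
\]

In the first case of the theorem, include (7) only for \(l=1\). In the second, include it for all \(l\le k\), which is possible because \(k\le\log p\).

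At the true value, (5) and (7) vanish, while (6) is centered and bounded by one. All Jacobian row sums are at most \(1+L\).

We next verify identification. Suppose \(\|G_0\delta\|\le1\), and let \(\mu_l\) be the average of \(z_v\delta_v\) over \(U_l\). The nodes \(w\) and \(u\) are uniform on their levels. Hence \(|\delta_v|\le1\) on \(U_k\), \(|\mu_l|\le1/(1+L)\) whenever (7) is included, and

\[
|\delta_v-Lz_v\mu_{l+1}|\le1,\qquad v\in U_l,\quad l<k.\tag{8}
\]

In the second case this gives \(\|\delta\|\le\gamma=(1+2L)/(1+L)\).

In the first case \(L\ge2\). Multiplying the expression in (8) by \(z_v\) and averaging gives \(|\mu_l-L\mu_{l+1}|\le1\). By induction, \(|\mu_l|\le1\) and \(L|\mu_{l+1}|\le2\). So \(\|\delta\|\le\gamma=3\).

In both cases \(\gamma(1+L)=\kappa\). After all moments are multiplied by \(\gamma\), Assumptions 1–3 hold.

Now give the signs independent uniform priors, and reveal all \((t_i,c_i,R_i)\) to the statistician. Let \(\mathcal E\) be the event that every \(R_i\) is zero and that the \(c_i\) are distinct and avoid \(\{0,1\}\). Then

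\[
P(\mathcal E^c)\le n\pi+\frac{n(n-1)/2+2n}{N}\le\frac14.
\]

Call \(v\) a parent of \(w\) if the pair occurs in (5) in some observation. On \(\mathcal E\), each node has at most one parent, because its last entry determines the observation and hence \(v\). Let \(\mathcal D\) consist of \(v^*\) and its descendants. Every pair in (5) has both members in \(\mathcal D\), or neither.

No zero vector belongs to \(\mathcal D\), since every member has a nonzero last entry. A node observed in (7) is either \((c_i)\ne v^*\) at level one or a child of a zero vector. It therefore lies outside \(\mathcal D\).

So, on \(\mathcal E\), reversing all signs in \(\mathcal D\) leaves the data unchanged. The set \(\mathcal D\) does not depend on the signs, so this reversal preserves the prior. It also exchanges the two values of \(\beta_{01}\). Every test thus has average error probability at least \(P(\mathcal E)/2\ge3/8\). Q.E.D.

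**Proof of Theorem 3(ii) and (iii).** Put \(|x|^2=p^{-1}\sum_jx_j^2\), so that \(|x|\le\|x\|\). By Hoeffding's inequality, a Hamming ball of radius \(p/4\) contains at most a fraction \(e^{-p/8}\) of \(\{0,1\}^p\). Greedy selection gives a set \(\mathcal C\subset\{0,1\}^p\) of at least \(e^{p/8}\) points with \(|u-v|\ge1/2\) for \(u\ne v\).

The functions

\[
\phi_v(\beta)=(1-16|\beta-v|^2)_+^2,\qquad v\in\mathcal C,
\]

are positive on disjoint sets. In the norm \(|\cdot|\), their derivatives are bounded by \(\max_{0\le s\le1}16s(1-s^2)<6.2\) and are \(128\)-Lipschitz. For an observation \(X=(X_v)_{v\in\mathcal C}\), define

\[
g(X,\beta)=2\binom{\beta}{1}-2\sum_{v\in\mathcal C}X_v\phi_v(\beta)\binom v1 .
\]

Under \(P_u\), let \(X_u=1\), and let the other entries be independent uniform signs. Then \(\beta_0=u\), \(g(X,u)=0\), and the two blocks of \(m\) are

\[
m^{(1)}=2(\beta-\phi_uu),\qquad m^{(2)}=2(1-\phi_u).
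\]

The derivative bounds give Assumptions 1 and 3. Assumption 2 follows from the identity \(m^{(1)}-um^{(2)}=2(\beta-u)\).

The law of the sample under \(P_u\) has density at most \(2^n\) with respect to the law of independent uniform signs. The success probabilities of any rule, summed over \(u\), are therefore at most \(2^n\). This proves (ii).

For (iii), apply the same argument to \(g(X,\beta)=\beta-X\) with \(X\in\{-1,1\}^p\) and \(\beta_0=e_u\). Q.E.D.

## 4 Oracle Property

We consider three regimes:

- (a) \(q=p\).
- (b) The model is linear and \(\log p\le(\log n)^2/(24\log K)\).
- (c) \(p=o(n)\).

Split the sample into \(I_1,I_2,I_3\). The first two parts each have size \(\lceil n/\log n\rceil\) in (a) and (b), and \(\lceil n/\log n+\sqrt{np}\rceil\) in (c). From \(I_1\), compute a pilot \(b\), equal to \(\hat\beta_{nt}\) in (a) and to \(\hat\beta_{sup}\) otherwise.

Let \(\hat G\) be the average of \(G_i(b)\) over \(I_2\). Put \(T=\hat G^{-1}\) in (a) and \(T=I\) otherwise, and put \(\hat J=T\hat G\). Let \(\hat\Sigma\) be the average of \(Tg_i(b)g_i(b)'T'\) over \(I_1\).

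For \(j\in S\subset[p]=\{1,\dots,p\}\), let \(\hat a_j(S)\) attain

\[
\hat s_j^2(S)=\min_a\left\{a'\hat\Sigma a+\lambda\|a\|_1^2:\ a'\hat Je_k=1\{k=j\}\text{ for }k\in S\right\},\qquad\lambda=n^{-2/5}.\tag{9}
\]

Let \(b^S\) be \(b\) with its entries outside \(S\) set to zero, and let \(\bar g_3\) be the average over \(I_3\). Define

\[
\hat\beta_j(S)=b_j-\hat a_j(S)'T\bar g_3(b^S),\qquad j\in S,
\]

with zeros outside \(S\). The selected model and the final estimator are

\[
\hat{\mathcal A}=\left\{j:|\hat\beta_j([p])|>2\hat s_j([p])\sqrt{\log(np)/n}\right\},\qquad\hat\beta=\hat\beta(\hat{\mathcal A}).
\]

**Theorem 4.** *Let Assumptions 1–3 and one of (a)–(c) hold. Suppose \(\log q\le n^{1/12}\) and \(\eta\ge5\kappa\sqrt{\log(np)/n}\).*

*(i). \(P(\hat{\mathcal A}=\mathcal A)\to1\).*

*(ii). Suppose also that \(\Omega\) is nonsingular. Let \(G_{\mathcal A}\) contain the columns of \(G_0\) in \(\mathcal A\), put \(V=(G_{\mathcal A}'\Omega^{-1}G_{\mathcal A})^{-1}\), and suppose \(\|VG_{\mathcal A}'\Omega^{-1}\|\le n^{1/11}\). For nonrandom \(\omega\) with \(\|\omega\|_1\le1\) and \(\omega'V\omega\) bounded away from zero,*

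\[
\frac{\sqrt n\,\omega'(\hat\beta_{\mathcal A}-\beta_{0,\mathcal A})}{\sqrt{\omega'V\omega}}\xrightarrow{d}N(0,1).
\]

**Remarks.** The matrix \(V\) is the variance of efficient GMM when \(\mathcal A\) is known. The size of \(\mathcal A\) is unrestricted, and the estimator does not use \(\kappa\) or \(M\).

For \(\kappa\ge15\) and \(M\ge256\), the ranges in (b) and (c) have the right order. By Theorem 3, uniformly consistent selection is impossible in overidentified linear models once \(\log p\ge3(\log n)^2/\log(\kappa/3-1)\). In overidentified nonlinear models it is impossible once \(p\ge6n\).

Program (9) combines a quadratic term with an \(\ell_1\) penalty, as in the elastic net studied by Zou and Zhang (2009), but it acts on the moment weights. Choosing correction weights by variance minimization follows Javanmard and Montanari (2014). The program is convex. The pilot in (c) may require nonconvex optimization.

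**Proof of Theorem 4(i).** Put \(T_0=G_0^{-1}\) in (a) and \(T_0=I\) otherwise. Define

\[
\xi_i=T_0g_i(\beta_0),\qquad J=T_0G_0,\qquad\Sigma=E\xi_i\xi_i',\qquad|a|_\Sigma^2=a'\Sigma a.
\]

Note that \(\|\xi_i\|\le\kappa\). Let \(\bar\xi\) be the average over \(I_3\), and put \(\varrho=n^{-9/22}\). Throughout, \(S\) is either \([p]\) or \(\mathcal A\), and the inequalities hold with probability tending to one.

On each subsample, \(\epsilon\le n^{-11/24+o(1)}\). In (b) and (c), also \(\Lambda\le n^{1/22+o(1)}\). Theorem 2 therefore gives \(\|b-\beta_0\|\le\varrho\).

Let \(Q\) be the left inverse of \(G(b)\) from Lemma 2. For each vector \(v\) determined by \(I_1\) and \(I_3\),

\[
\|(\hat G-G_0)v\|\le C\varrho\|v\|,\qquad\|(T-T_0)v\|\le C\varrho\|v\|.\tag{10}
\]

The first bound follows from Lemma 1 and Assumption 3. The second is trivial outside (a). In (a), it follows from \(\|Q-G_0^{-1}\|\le M\varrho\) and Lemma 2 applied to

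\[
(T-Q)v=(Q\hat G)^{-1}(I-Q\hat G)Qv.
\]

We use (10) for only \(O(n+p)\) vectors.

Lemma 1 and Assumption 3 give

\[
\bar g_3(b^S)=G_0(b^S-\beta_0)+\bar g_3(\beta_0)+O(\varrho^2)=O(\varrho).
\]

By (10), \(T\bar g_3(b^S)=\hat J(b^S-\beta_0)+\bar\xi+O(\varrho^2)\). Since \(b^S-\beta_0\) is supported on \(S\), the constraint in (9) yields

\[
\hat\beta_j(S)-\beta_{0j}=-\hat a_j(S)'\bar\xi+O(\|\hat a_j(S)\|_1\varrho^2).\tag{11}
\]

Also, (10) gives \(\|Tg_i(b)-\xi_i\|\le C\varrho\) for all \(i\in I_1\). By Lemma 1, the entries of \(\hat\Sigma-\Sigma\) are then uniformly \(O(\varrho)=o(\lambda)\). Hence, for all \(a\),

\[
|a|_\Sigma^2+\tfrac\lambda2\|a\|_1^2\ \le\ a'\hat\Sigma a+\lambda\|a\|_1^2\ \le\ |a|_\Sigma^2+2\lambda\|a\|_1^2.\tag{12}
\]

We claim that

\[
\hat s_j(S)\le|a|_\Sigma+o_p(1),\tag{13}
\]

uniformly over \(j\in S\) and over \(a\) with \(\|a\|_1\le\kappa n^{1/11}\) and \(a'Je_k=1\{k=j\}\) for \(k\in S\). In (a), \(\hat J=J=I\), so \(a\) is feasible and (12) suffices.

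In (b) and (c), let \(\Pi\) be the coordinate projection onto \(S\), and put \(\hat Q=(Q\hat G)^{-1}Q\). Define \(\tilde a\) by

\[
\tilde a'=a'+a'(G_0-\hat G)\Pi\hat Q .
\]

Since \(\hat Q\hat G=I\), we have \(\tilde a'\hat G\Pi=a'G_0\Pi\), so \(\tilde a\) is feasible. Since \(\|\hat Q\|\le\Lambda\), we have \(\|\tilde a\|_1\le Cn^{2/11}\), and so \(\lambda\|\tilde a\|_1^2\to0\).

With \(\Delta=\hat G-G(b)\), we have \(\hat Q=Q-\hat Q\Delta Q\). For \(\|v\|\le\kappa\), it follows that

\[
\|(G_0-\hat G)\Pi\hat Qv\|\le C\varrho+\|\Delta\Pi Qv\|+2\kappa\Lambda\|\Delta Qv\|.\tag{14}
\]

Given \(I_1\), Lemma 1 and \(\|\Delta\|\le2\kappa\) imply \(E\|\Delta w\|^2\le C\varrho^2\|w\|^2\) for each fixed \(w\). Integrate the square of (14) over the law of \(v=\xi_i\). Fubini's theorem and Markov's inequality give

\[
|\tilde a-a|_\Sigma=O_p(n^{1/11}\Lambda\varrho)=o_p(1),
\]

uniformly in \(a\). With (12), this proves (13).

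In (13), take \(a\) to be row \(j\) of a left inverse of \(J\) with norm at most one. This gives \(\max_j\hat s_j(S)\le\kappa+o_p(1)\). By (12),

\[
|\hat a_j(S)|_\Sigma\le\hat s_j(S),\qquad\|\hat a_j(S)\|_1\le\sqrt2\,n^{1/5}\hat s_j(S).\tag{15}
\]

The remainder in (11) is thus \(\hat s_j(S)\,o(n^{-1/2})\). Conditionally on \(I_1,I_2\), Bernstein's inequality gives, with probability at least \(1-2/n\) and for all \(j\),

\[
|\hat a_j(S)'\bar\xi|\le\hat s_j(S)\left\{\sqrt{2\log(np)/|I_3|}+Cn^{-4/5}\log(np)\right\}.
\]

Therefore \(|\hat\beta_j([p])-\beta_{0j}|\le2\hat s_j([p])\sqrt{\log(np)/n}\) for all \(j\). No zero coefficient is selected. By the bound on \(\eta\), every nonzero coefficient is selected. Q.E.D.

**Proof of Theorem 4(ii).** By (i), it suffices to study \(\hat\beta(\mathcal A)\). Write \(\hat a_j=\hat a_j(\mathcal A)\), note that \(V=(J_{\mathcal A}'\Sigma^{-1}J_{\mathcal A})^{-1}\), and put

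\[
h_j=\Sigma^{-1}J_{\mathcal A}Ve_j .
\]

Then \(h_j'=e_j'VG_{\mathcal A}'\Omega^{-1}T_0^{-1}\), so \(\|h_j\|_1\le\kappa n^{1/11}\). The vector \(h_j\) minimizes \(|a|_\Sigma\) subject to \(J_{\mathcal A}'a=e_j\). Hence \(|h_j|_\Sigma^2=V_{jj}\le\kappa^2\). As \(V\) is positive definite, \(\|Ve_j\|\le\kappa^2\).

By the constraint in (9), together with (10) and (15), uniformly in \(j\),

\[
\hat a_j'\Sigma h_j=\hat a_j'J_{\mathcal A}Ve_j=V_{jj}+O(n^{1/5}\varrho)=V_{jj}+o(1).
\]

By (13) and (15), \(|\hat a_j|_\Sigma^2\le V_{jj}+o_p(1)\). Expanding the square gives \(\max_j|\hat a_j-h_j|_\Sigma=o_p(1)\).

The weights are independent of \(I_3\). So (11) and the conditional Chebyshev inequality yield

\[
\sqrt n\,\omega'(\hat\beta_{\mathcal A}-\beta_{0,\mathcal A})=-\sqrt n\sum_{j\in\mathcal A}\omega_jh_j'\bar\xi+o_p(1).
\]

The summands \(\sum_j\omega_jh_j'\xi_i\) are centered, have variance \(\omega'V\omega\), and are bounded by \(\kappa^2n^{1/11}\). Since \(|I_3|/n\to1\), the Lindeberg theorem applies. Q.E.D.

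## References

Belloni, A., V. Chernozhukov, D. Chetverikov, C. Hansen and K. Kato (2018). High-dimensional econometrics and regularized GMM. arXiv:1806.01888.

Caner, M. and H. H. Zhang (2009). Adaptive elastic net GMM estimator: model selection and estimation with diverging number of parameters. Manuscript, North Carolina State University.

Chang, W. and A. K. Kuchibhotla (2026). Sharp debiasing for smooth functional estimation in Banach spaces. arXiv:2604.01470.

Feldman, V. (2016). Generalization of ERM in stochastic convex optimization: the dimension strikes back. *Advances in Neural Information Processing Systems* 29.

Geman, S. (1986). The spectral radius of large random matrices. *Annals of Probability* 14, 1318–1328.

Javanmard, A. and A. Montanari (2014). Confidence intervals and hypothesis testing for high-dimensional regression. *Journal of Machine Learning Research* 15, 2869–2909.

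Li, G., Y. Wei, Y. Chi and Y. Chen (2024). Breaking the sample size barrier in model-based reinforcement learning with a generative model. *Operations Research* 72, 203–221.

Lin, L., F. Su, W. Mou, P. Ding and M. J. Wainwright (2024). When is it worthwhile to jackknife? Breaking the quadratic barrier for Z-estimators. arXiv:2411.02909.

Mou, W., K. Khamaru, M. J. Wainwright, P. L. Bartlett and M. I. Jordan (2022). Optimal variance-reduced stochastic approximation in Banach spaces. arXiv:2201.08518.

Wang, R., D. P. Foster and S. M. Kakade (2021). What are the statistical limits of offline RL with linear function approximation? *International Conference on Learning Representations*.

Zou, H. and H. H. Zhang (2009). On the adaptive elastic-net with a diverging number of parameters. *Annals of Statistics* 37, 1733–1751.
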